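# On the Hardness of Recognizing Two-Layered Perceptron Regions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Mayoraz's intractability results for $\mathcal{LP}_2$, the class of regions classified exactly by a two-layered perceptron, and for three of its subclasses. The reduction uses only coordinate halfspaces, and its analysis rests on one planar fact about opposite quadrants. One clause of the original theorem, that recognizing iterated differences of pseudo-polyhedra belongs to NP, is false unless NP = co-NP. We show instead that this problem is co-NP-complete for arrangements with full-dimensional cells.

# 1 Introduction

A perceptron built from linear threshold units classifies the points of $\mathbb R^d$, and so determines a region. One layer yields a halfspace, and three layers yield every finite union of polyhedra [Lip87]. The class $\mathcal{LP}_2$ obtained with two layers is harder to describe, and geometric criteria for it were developed in [GC90, ZAW92, Sho93, Gib96, BKPM97].

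Mayoraz [May98] studied the complexity of recognizing $\mathcal{LP}_2$ and three subclasses $\overline{\mathcal{LP}_2}$, $\mathcal D$ and $\tilde{\mathcal D}$. His main result, Theorem 12, states that recognition is NP-hard for $\mathcal{LP}_2$ and $\mathcal D$, co-NP-complete for $\overline{\mathcal{LP}_2}$, and NP-complete for $\tilde{\mathcal D}$. His reduction encodes a Boolean formula with pairs of parallel hyperplanes and splits into two cases according to the falsifying assignment. One case needs a lemma that non-monotonicity survives the addition of hyperplanes. The other needs a separate summability argument at infinity.

The aim of this note is to remove these steps. We give the formula three new variables, so that *every* falsifying assignment exposes a plane on which the region consists of two opposite quadrants. The ingredients are known. That this configuration cannot occur in $\mathcal{LP}_2$ goes back to the geometric literature [ZAW92, Gib96, BKPM97] and is a special case of Corollary 3 of [May98]. Reducing tautology to a membership problem by adding variables is standard for classes of Boolean functions [PS85, HM96]. Our contribution is a reduction that needs only this simplest obstruction, which we prove in a few lines. No result of [May98] is used.

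We obtain the first three clauses of the theorem and the hardness part of the fourth. As in [May98], the reduction is from tautology, so NP-hardness is meant under Turing reductions. We do not prove that recognizing $\tilde{\mathcal D}$ is in NP: we show that this would imply NP = co-NP.

Section 2 formalizes the problem and treats the quadrants. Section 3 introduces the subclasses, and Section 4 completes the proof of the theorem. Section 5 and the annex, on which that proof does not depend, supply a replacement for the fourth clause.

# 2 Formalization of the problem

A *two-layered perceptron* is given by a function

$$F(\boldsymbol x)=t_0+\sum_{i=1}^m t_i\,h_i(\boldsymbol x), \tag{1}$$

where the $t_i$ are real and the $h_i$ are characteristic functions of closed halfspaces. It *recognizes* the region $\{\boldsymbol x\mid F(\boldsymbol x)\ge 0\}$, and $\mathcal{LP}_2$ is the class of all such regions. Allowing open halfspaces changes nothing, since their characteristic functions have the form $1-h_i$.

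## 2.1 Encoding of regions

An *arrangement* is a finite set $\mathcal H=\{H_1,\dots,H_m\}$ of closed halfspaces. We write $\widetilde{\mathcal H}$ for the set of these halfspaces and their complements. The *code* of a point is the vector of $\{0,1\}^m$ recording which $H_i$ contain it, and $D_{\mathcal H}$ is the set of codes that occur. The points with a given code form a *cell*.

The arrangement is a *basis* of $V$ if $V$ is a union of cells. A basis is *minimal* if no proper subset of it is a basis. The two *colors* of points are "in $V$" and "not in $V$".

An instance of a recognition problem consists of a rational arrangement $\mathcal H$ in $\mathbb R^d$ and a disjunctive normal form (DNF) $f$ in $m$ variables. The dimension is part of the input. The instance describes the region $V$ of points whose code satisfies $f$.

We use three standard results.

- Deciding whether a DNF is a tautology is co-NP-complete [Coo71].
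- Feasibility of a rational system of weak and strict linear inequalities is decidable in polynomial time [Sch86].
- If finitely many convex subsets of $\mathbb R^N$ have empty intersection, then some $N+1$ or fewer of them have empty intersection (Helly's theorem [Hel23]).

## 2.2 Opposite quadrants

**Lemma 1** Let $V\subset\mathbb R^d$ and let $p:\mathbb R^2\to\mathbb R^d$ be affine. If $p(\boldsymbol y)\in V$ whenever $y_1y_2>0$, and $p(\boldsymbol y)\notin V$ whenever $y_1y_2<0$, then $V\notin\mathcal{LP}_2$.

**Proof**: Suppose that (1) recognizes $V$. Each $h_i\circ p$ is the characteristic function of an inequality $\alpha_i+\boldsymbol c_i^\top\boldsymbol y\ge0$. If $\alpha_i\ne0$ or $\boldsymbol c_i=0$, it is constant near the origin. Otherwise $h_i(p(\boldsymbol y))+h_i(p(-\boldsymbol y))=1$ off the line $\boldsymbol c_i^\top\boldsymbol y=0$. Hence

$$F(p(\boldsymbol y))+F(p(-\boldsymbol y))$$

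is constant on a small disc around the origin with finitely many lines removed. This set contains a point with $y_1y_2>0$, where both summands are nonnegative. It also contains a point with $y_1y_2<0$, where both are negative. This is a contradiction. △

# 3 Three subclasses of $\mathcal{LP}_2$

## 3.1 Computation on a basis

**Definition 3.1** A region is *recognized on* $\mathcal H$ if it is recognized by a perceptron (1) whose halfspaces all belong to $\mathcal H$. The class $\overline{\mathcal{LP}_2}$ consists of the regions recognized on some minimal basis.

**Remark 3.1** A region may have several minimal bases. We read $\overline{\mathcal{LP}_2}$-Recognition as the proof of Lemma 9 in [May98] does: a minimal basis is supplied, and the question is whether $V$ is recognized on it. This convention matters only for membership in co-NP. Our hardness proof applies equally if the question ranges over all minimal bases.

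## 3.2 Iterated differences

**Definition 3.2** A *polyhedron* is an intersection of finitely many closed halfspaces, the empty intersection being $\mathbb R^d$. A *pseudo-polyhedron* may use open halfspaces as well. The class $\mathcal D$ (resp. $\tilde{\mathcal D}$) consists of the regions

$$P_1\setminus(P_2\setminus(\cdots\setminus P_k)\cdots)$$

in which the $P_l$ are polyhedra (resp. pseudo-polyhedra).

The next inclusion is due to [ZAW92, Sho93].

**Lemma 2** $\mathcal D\subset\tilde{\mathcal D}\subset\mathcal{LP}_2$.

**Proof**: The first inclusion is immediate. Since $\emptyset\in\mathcal{LP}_2$, the second follows if $P\setminus W\in\mathcal{LP}_2$ for every pseudo-polyhedron $P$ and every $W\in\mathcal{LP}_2$.

Let $F$ recognize $W$. It takes finitely many values, so after adding a small positive constant we may assume that it never vanishes. Let $g_1,\dots,g_r$ be the characteristic functions of the complements of the halfspaces defining $P$, and let $M>\max|F|$. Then $-F-M\sum_j g_j$ recognizes $P\setminus W$. △

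# 4 Intractability

The following certificate is the dual form of the one obtained from Carathéodory's theorem in [May98].

**Lemma 3** Deciding whether $V$ is recognized on the input basis $\mathcal H$ is in co-NP.

**Proof**: Each $\boldsymbol b\in D_{\mathcal H}$ imposes one convex condition on $(t_0,\boldsymbol t)\in\mathbb R^{m+1}$. It is $t_0+\boldsymbol b^\top\boldsymbol t\ge0$ if $f(\boldsymbol b)=1$, and $t_0+\boldsymbol b^\top\boldsymbol t<0$ otherwise. The answer is negative exactly when these conditions are inconsistent. By Helly's theorem, at most $m+2$ of them are then already inconsistent, and their vectors $\boldsymbol b$ form the certificate. Linear programming checks that each vector is in $D_{\mathcal H}$ and that their conditions are inconsistent. △

**Theorem 4** The recognition problems for $\mathcal{LP}_2$, $\overline{\mathcal{LP}_2}$, $\mathcal D$ and $\tilde{\mathcal D}$ are co-NP-hard under polynomial many-one reductions, and hence NP-hard under Turing reductions. Moreover, $\overline{\mathcal{LP}_2}$-Recognition is co-NP-complete.

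**Proof**: By Lemma 3, only hardness remains. Let $a$ be a DNF in $b_1,\dots,b_n$. Put $d=n+3$, and write $u,v,w$ for the new variables $b_{n+1},b_{n+2},b_d$. Take the arrangement $\mathcal H$ of the halfspaces $H_i=\{\boldsymbol x\mid x_i\ge0\}$, $i=1,\dots,d$, and the formula

$$f=\overline w\,\bigl(a\vee uv\vee\overline u\,\overline v\bigr)\ \vee\ \bigvee_{i<d}w\,\overline{b_i}. \tag{2}$$

Distributing $\overline w$ turns $f$ into a DNF in polynomial time. Let $V$ be the region described. Every Boolean vector is a code, and $f$ is false at $(1,\dots,1)$ but true at each of its $d$ neighbors. So no $H_i$ can be dropped, and $\mathcal H$ is a minimal basis.

*If $a$ is a tautology*, then $f$ is equivalent to $\bigvee_{i\le d}\overline{b_i}$. Thus $V=\mathbb R^d\setminus\bigcap_iH_i$, which lies in $\mathcal D$ and is recognized on $\mathcal H$ by $d-1-\sum_ih_i$. Hence $V$ belongs to all four classes.

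*If $a(\boldsymbol\beta)=0$ for some $\boldsymbol\beta\in\{0,1\}^n$*, consider the plane

$$p(\boldsymbol y)=(2\beta_1-1,\ \dots,\ 2\beta_n-1,\ y_1,\ y_2,\ -1).$$

On this plane $a=0$ and $w=0$, so $f$ reduces to $uv\vee\overline u\,\overline v$. Lemma 1 gives $V\notin\mathcal{LP}_2$. By Definition 3.1 and Lemma 2, $V$ belongs to none of the four classes. △

**Corollary 5** If $\tilde{\mathcal D}$-Recognition is in NP, then NP = co-NP.

**Proof**: By Theorem 4 we would have co-NP $\subset$ NP. Taking complements gives equality. △

**Remark 4.1** Lemma 11 of [May98] proposes an iterated difference as a certificate of membership. The missing step is to verify that this difference equals the input region. For the instances (2) and the certificate $\mathbb R^d\setminus\bigcap_iH_i$, that verification is the tautology problem itself.

# 5 Arrangements with full-dimensional cells

Call an arrangement *full* if every cell has nonempty interior. The arrangements in the proof of Theorem 4 are full. For such inputs we can determine the complexity of $\tilde{\mathcal D}$-Recognition.

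**Definition 5.1** An *obstruction* is a nonempty set $S$ of cells such that each $G\in\widetilde{\mathcal H}\cup\{\mathbb R^d\}$ contains either no cell of $S$ or cells of $S$ of both colors.

**Proposition 6** Let $\mathcal H$ be a full basis of $V$. Then $V\notin\tilde{\mathcal D}$ if and only if there is an obstruction.

The proof is given in the annex.

**Corollary 7** For full arrangements, $\tilde{\mathcal D}$-Recognition is co-NP-complete.

**Proof**: Hardness was shown in Theorem 4. Given an obstruction $S$, keep two of its cells of different colors for each $G\in\widetilde{\mathcal H}\cup\{\mathbb R^d\}$ that contains any. This leaves an obstruction with at most $4m+2$ cells, whose codes form the certificate. Linear programming checks that they belong to $D_{\mathcal H}$. Their colors are given by $f$, and containment in $G$ is read from the codes. △

**Remark 5.1** Proposition 6 needs fullness. Let $V$ consist of the vertices of a closed triangle $T$. Through each vertex draw two lines that strictly separate the other two vertices, and let $\mathcal H$ consist of the twelve closed halfplanes they bound. Each vertex is a cell, and every member of $\widetilde{\mathcal H}$ contains both colors, so the set of all cells is an obstruction. Yet $V=T\setminus(T\setminus V)\in\tilde{\mathcal D}$, because $T\setminus V$ is the intersection of $T$ with three open halfplanes.

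This example also contradicts Proposition 5 of [May98], which would express $V$ as an iterated difference using only halfspaces of $\widetilde{\mathcal H}$. The complement of the first halfspace in such an expression would have a single color.

Finally, the two readings in Remark 3.1 coincide when the minimal basis supplied is full.

**Proposition 8** A full minimal basis $\mathcal H$ of $V$ is contained in every basis $\mathcal G$ of $V$.

**Proof**: Let $H_i\in\mathcal H$ have boundary $L$. By minimality, $H_i$ splits some cell $K$ of $\mathcal H\setminus\{H_i\}$ into two cells of different colors. Both have interior points, so $L$ meets the interior of $K$. Choose $\boldsymbol z$ in this intersection and on no boundary hyperplane of $\mathcal G$ other than $L$.

For $\boldsymbol z'\in K\setminus H_i$, some $G\in\mathcal G$ contains exactly one of $\boldsymbol z$ and $\boldsymbol z'$. If $\boldsymbol z'$ is close enough to $\boldsymbol z$, the boundary of $G$ passes through $\boldsymbol z$ and therefore equals $L$. Being closed, $G$ contains $\boldsymbol z$, so it omits $\boldsymbol z'$. Thus $G=H_i$. △

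# 6 Conclusion and open problems

All four hardness results follow from formula (2) and from comparing a perceptron at antipodal points. They hold for the coordinate arrangement, even when it is known to be a minimal basis.

Two questions about upper bounds are left open here.

> What is the complexity of $\tilde{\mathcal D}$-Recognition when cells of lower dimension are allowed?

> What is the complexity of deciding whether a region is recognized on *some* minimal basis, when the basis supplied is not both full and minimal?

# Annex

The proof views iterated differences as decision lists (see [EIM02] for the Boolean case). Its first half is the greedy construction of Rivest [Riv87].

**Proof of Proposition 6**: The class $\tilde{\mathcal D}$ is closed under complementation, by prefixing $\mathbb R^d$. It is closed under intersection with an open or closed halfspace, by absorbing that halfspace into $P_1$. Hence it is also closed under union with such a halfspace.

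Suppose there is no obstruction. We show by induction on $|S|$ that, for every set $S$ of cells, some member of $\tilde{\mathcal D}$ agrees with $V$ on the cells of $S$. This is trivial for $S=\emptyset$. Otherwise some $G\in\widetilde{\mathcal H}\cup\{\mathbb R^d\}$ contains at least one cell of $S$, and all those it contains have the same color. Take $W\in\tilde{\mathcal D}$ agreeing with $V$ on the remaining cells of $S$. Then $W\cup G$ or $W\setminus G$ is as required. Applying this to the set of all cells gives $V\in\tilde{\mathcal D}$.

Conversely, suppose that $S$ is an obstruction and that $V=P_1\setminus(P_2\setminus(\cdots\setminus P_k)\cdots)$. List the complements of the halfspaces defining $P_1$, then those for $P_2$, and so on, and end with $\mathbb R^d$. Call this list $G_1,\dots,G_r$. The color of a point depends only on the first $G_i$ containing it, since this identifies the first $P_l$, if any, that omits the point.

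Let $U$ be the interior of the intersection of those members of $\widetilde{\mathcal H}$ that contain every cell of $S$. Let $\mathcal A$ be the set of hyperplanes bounding the $H_i$ and the $G_i$, and call a point *generic* if it lies on none of them. Call a set *mixed* if it contains generic points of $U$ of both colors. We claim:

$$\text{every } G\in\widetilde{\mathcal H}\cup\{\mathbb R^d\}\text{ that meets } U \text{ is mixed.} \tag{3}$$

Indeed, if $G$ contained no cell of $S$, its complement would be one of the halfspaces defining $U$. So $G$ contains cells of $S$ of both colors. By fullness their interiors contain generic points, and these lie in $U$. This proves (3).

The set $U$ is nonempty by fullness, so $G_r=\mathbb R^d$ is mixed. Let $j$ be least such that $G_j$ is mixed. Join two generic points of different colors by a segment in the convex set $G_j\cap U$. After moving one endpoint slightly, no point of the segment lies on two hyperplanes of $\mathcal A$. These hyperplanes cut the segment into open pieces of constant color. So two consecutive pieces have different colors and are separated by exactly one hyperplane $L\in\mathcal A$.

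The two pieces lie in different cells, so $L$ bounds a member of $\mathcal H$. They both lie in $G_j$ but have different colors, so $L$ also bounds some $G_i$ with $i<j$. Take $G\in\widetilde{\mathcal H}$ bounded by $L$ and on the same side as $G_i$. It contains one of the two pieces, so it meets $U$ and is mixed by (3). Since $G$ and $G_i$ have the same generic points, $G_i$ is mixed too. This contradicts the choice of $j$. △
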